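# Decomposing Fair Objectives: Tight Bounds on Reducing Fair Unlearning to Standard Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data protection law lets people withdraw their records, and *machine unlearning* aims to honor such requests without retraining. Most certified unlearning methods require the training objective to be a sum of per-record losses. Oesterling et al. (2024) observed that pairwise fairness penalties lack this form, concluded that standard methods cannot handle them, and designed a special-purpose method. We determine how far this incompatibility extends by asking how many parameters a sum of smooth per-record losses needs to reproduce the fair model exactly. For their objective the incompatibility disappears. We construct a strongly convex per-record loss with $5d+3$ parameters, and show that $5d$ are necessary if one loss is to serve all sample sizes. More generally, when the penalty compares an analytic function $\phi$ of the logits, the optimal number of parameters for $n\ge 8d+8$ records is $\Theta(\min\{n,r\})$, where $r$ counts the monomials of $\phi(\langle\theta,x\rangle)$. Comparing predicted probabilities instead of logits therefore raises the cost from $\Theta(d)$ to $\Theta(n)$. This lower bound holds even for nonconvex losses tailored to the sample size and to each record's index.

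## 1 INTRODUCTION

Models used in lending, hiring and medicine may have to satisfy two obligations at once: treating demographic groups equitably, and removing a person's data on request. For the second there is a well-developed toolkit (Guo et al., 2020; Neel et al., 2021; Sekhari et al., 2021). Its guarantees are stated for *decomposable* objectives, in which each term involves at most one record.

Fairness penalties compare records with one another. Oesterling et al. (2024) study logistic regression with the penalty of Berk et al. (2017), which squares an average of cross-group logit differences. They argue that this coupling puts the objective beyond existing methods, and they derive a new update and a new analysis for it.

That argument concerns the objective as written. A different, decomposable objective with some additional parameters might produce exactly the same classifier on every dataset. We call such an objective a *lift*. A small, well-conditioned lift would make the existing toolkit available with no new analysis, while a lower bound on lifts would turn the incompatibility into a theorem. We show that both cases occur and locate the boundary between them.

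This paper contributes the following:

- We construct a smooth, strongly convex lift of dimension $5d+3$ for the objective of Oesterling et al. Standard unlearning methods apply to it unchanged.
- For every analytic fairness surrogate, we determine the optimal dimension at sample size $n\ge 8d+8$ up to a universal constant. One may keep a variable for each moment that the penalty uses or a variable for each record, and no lift does substantially better than the cheaper option.
- For lifts that serve all sample sizes, we determine the optimal dimension up to an additive constant. Well-conditioned losses below that dimension have an error that does not vanish as $n$ grows.

## 2 RELATED WORK

**Unlearning.** Certified methods for convex models use Newton steps (Guo et al., 2020; Sekhari et al., 2021) or gradient steps (Neel et al., 2021). Liu et al. (2023) treat minimax objectives. Recent lower bounds concern excess risk (Regehr et al., 2026) and the information an algorithm must retain (Radić et al., 2026). We study a different resource: the dimension needed to bring an objective into the form that the standard methods accept.

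**Fairness.** Linear surrogates can be poor proxies for group fairness (Lohaus et al., 2020), which motivates sigmoid and logistic surrogates (Bendekgey and Sudderth, 2021). The usual route to per-record terms introduces a maximizing player (Agarwal et al., 2018; Lowy et al., 2022). Our constructions use minimization alone. They rest on the double-envelope identity of Lasry and Lions (1986), a relative of half-quadratic splitting (Geman and Yang, 1995).

**Intersections.** The population analogue of lift dimension is *elicitation complexity* (Frongillo and Kash, 2021). Finocchiaro (2023) uses elicitation to study when fairness regularizers change optimal decisions. The standard lower bounds rule out large affine sets of distributions on which the target is constant (Finocchiaro et al., 2021). Our target is locally constant on affine sets of codimension at most $d+4$, so that argument is only our first step. Our use of the symmetry of second derivatives follows the Frobenius integrability condition and Osband's principle (Fissler and Ziegel, 2016).

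The closest lower bound we know is due to Jia (2026), who shows that the $j$-th central moment has smooth elicitation complexity exactly $j$ and obtains an unbounded gap between identification and elicitation. Such results concern families of distributions whose weights vary continuously. They do not constrain a loss designed for $n$ records. Our main lower bound does, and it is tight in $n$.

## 3 PRELIMINARIES

A record $z=(x,y,s)$ has features $x\in\mathbb R^d$ with $\|x\|\le1$, a label $y\in\{0,1\}$ and a group $s\in\{a,b\}$. The pair $(s,y)$ is its *cell*. A dataset is a finite family $D=(z_i)_{i\in I}$, and deletion removes indices from $I$. The indices in group $s$ form the set $G_s$, of size $n_s$.

**Fairness.** Let $\ell(\theta,z)=\log(1+e^{\langle\theta,x\rangle})-y\langle\theta,x\rangle$. Fix $\lambda,\gamma>0$ and a nonconstant real-analytic *surrogate* $\phi:\mathbb R\to\mathbb R$. The fair objective is

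$$\mathcal L(\theta,D)=\frac1{|I|}\sum_{i\in I}\ell(\theta,z_i)+\frac\lambda2\|\theta\|^2+\gamma\,\Gamma(\theta,D)^2,$$

$$\Gamma(\theta,D)=\frac1{n_an_b}\sum_{i\in G_a}\sum_{j\in G_b}\mathbb 1[y_i=y_j]\big(\phi(\langle\theta,x_i\rangle)-\phi(\langle\theta,x_j\rangle)\big).$$

Oesterling et al. take $\phi(\xi)=\xi$. The sigmoid compares predicted probabilities instead. Constants cancel in $\Gamma$, so we assume $\phi(0)=0$.

Call a monomial $x^\alpha$ *active* if $\phi^{(|\alpha|)}(0)\ne0$. The number of active monomials is

$$r=\sum_{j\ge1:\ \phi^{(j)}(0)\ne0}\binom{d+j-1}{j}.$$

Thus $r\ge d$, the linear surrogate has $r=d$, and $r<\infty$ exactly when $\phi$ is a polynomial.

Fix $\tau\in(0,1/3]$. A critical point is *nondegenerate* if the Hessian there is positive definite. A dataset is *admissible* if each group holds at least a $\tau$ fraction of it and $\mathcal L(\cdot,D)$ has a unique, nondegenerate minimizer $\theta^*_D$. For the linear surrogate the second condition is automatic.

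**Unlearning.** To run a standard method, we need a decomposable objective that yields the fair model both before and after deletion.

**Definition 1 (Lift).** A *lift of size $n$ and dimension $k$* consists of functions $h_0(w),h_1(w,z),\dots,h_n(w,z)$ that are $C^3$ in $(w,x)\in\mathbb R^k\times\mathbb R^d$, and a continuous map $\psi:\mathbb R^k\to\mathbb R^d$. For every admissible $D$ with $I\subseteq\{1,\dots,n\}$, the objective

$$Q_D(w)=h_0(w)+\sum_{i\in I}h_i(w,z_i)$$

must have a unique, nondegenerate minimizer $w_D$ with $\psi(w_D)=\theta_D^*$. These minimizers must lie in a bounded set. The lift is *uniform* if $h_0=0$ and one loss $h$, one map $\psi$ and one bounded set serve all $i$ and $n$.

Let $k_n$ be the least dimension of a lift of size $n$, and $k_\infty\ge k_n$ that of a uniform lift. The definition does not require convexity, nor any relation between the values of $Q_D$ and $\mathcal L$.

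## 4 DECOMPOSING FAIR OBJECTIVES

We first treat the linear surrogate and then give matching bounds for all surrogates. Proofs are in the Appendix.

### 4.1 A Convex Per-Record Loss

**Theorem 1 (The pairwise penalty is decomposable).** *For $\phi(\xi)=\xi$ there is a uniform lift of dimension $5d+3$, with $w=(\theta,u)$ and $\psi(w)=\theta$. Every $h(\cdot,z)$ is $(2\lambda/3)$-strongly convex. Its Hessian is bounded and Lipschitz, with constants that depend only on $\lambda,\gamma,\tau$.*

The penalty sees the data only through the average $v_D$ of a vector $v(z)\in\mathbb R^{4d+3}$, which records the features and the cell. Write the two regularizers, suitably truncated, as $f(\theta,v_D)$. For a large constant $K$, the loss is

$$h((\theta,u),z)=\ell(\theta,z)+f^K(\theta,u)+\frac K2\|u-v(z)\|^2,\qquad f^K(\theta,u)=\max_v\Big\{f(\theta,v)-\frac K2\|v-u\|^2\Big\}.\tag{1}$$

Intuitively, the last term of $h$ ties $u$ to $v_D$ by a spring. The spring stretches, which would weaken the penalty, and replacing $f$ by $f^K$ compensates exactly. The function $f^K$ involves no data.

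### 4.2 Unlearning with the Lift

Given a request $R\subset D$, let $D'=D\setminus R$. The update of Sekhari et al. (2021), applied to $h$, is

$$(\theta^-,u^-)=w_D+\Big(\nabla^2Q_D(w_D)-\sum_{z\in R}\nabla^2h(w_D,z)\Big)^{-1}\sum_{z\in R}\nabla h(w_D,z).\tag{2}$$

**Corollary 1 (Standard unlearning suffices).** *If $D$ and $D'$ are admissible, $|D|=n$ and $|R|=m\le n/2$, then $\|\theta^--\theta^*_{D'}\|\le\kappa:=Cm^2/n^2$, where $C$ depends only on $\lambda,\gamma,\tau$.*

For $\epsilon,\delta\in(0,1)$, adding Gaussian noise of standard deviation $2\kappa\sqrt{\log(1.25/\delta)}/\epsilon$ to both models makes them $(\epsilon,\delta)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). On a ball containing all the minimizers, $h$ is also Lipschitz, as the gradient method of Neel et al. (2021) requires.

**Runtime Complexity.** Update (2) uses $O(d^2)$ stored numbers and the deleted records, and reads no retained record. The maximizer in (1) is the fixed point of the $\tfrac12$-contraction $v\mapsto u+\nabla_vf(\theta,v)/K$, each iteration of which takes $O(d)$ operations.

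### 4.3 Theoretical Guarantees

**Guarantees at a Fixed Sample Size.** Two constructions are available for a general surrogate. One keeps a variable per moment and the other a variable per record.

**Theorem 2 (Upper bounds).** *For every surrogate, $k_\infty\le d+4r+3$ and $k_n\le d+n$.*

Our main result shows that the better of the two is optimal up to a constant factor. The obstruction is local, so it is not confined to specially chosen datasets.

**Theorem 3 (Moments or records).** *Let $D_0$ be admissible, with all $\|x_i\|<1$ and $\theta^*_{D_0}\ne0$. Suppose that cells $(a,0)$ and $(b,0)$ each contain at least $n_0$ records. If the conditions of Definition 1 hold for all sufficiently small perturbations of the features of $D_0$, then*

$$k\ge\min\Big\{d+r-1,\ \frac{n_0-2d-1}{2}\Big\}.$$

*In particular, for $n\ge8d+8$,*

$$\tfrac18\min\{n,r\}\ \le\ k_n\ \le\ 8\min\{n,r\}.$$

Intuitively, the $k$ partial derivatives of a per-record loss span a space of functions of the record, and this space must contain the influence function of the fair model. Symmetry of second derivatives then forces in all derivatives of the surrogate, up to one dimension. The argument needs records that can be moved while the others compensate, and such records exist unless $k$ is of order $n$.

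**Guarantees Across Sample Sizes.** For uniform lifts the leading constant is also determined.

**Theorem 4 (Uniform lifts).** *For every surrogate, $k_\infty\ge d+4r-4$. If $\phi$ is a monomial, then $k_\infty\ge d+4r$. For the objective of Oesterling et al., therefore, $5d\le k_\infty\le5d+3$.*

Allowing an error that vanishes with $n$, such as the $O(1/n^2)$ error of a Newton step, does not help a well-conditioned loss.

**Corollary 2 (Smaller losses are biased).** *Let $k<d+4r-4$ and $M\ge1$. There are $\eta>0$ and $n_1$ with the following property. Suppose that every $h(\cdot,z):\mathbb R^k\to\mathbb R$ satisfies $M^{-1}I\preceq\nabla^2h\preceq MI$ and $\|\nabla h(0,z)\|\le M$, and that $\nabla^2h(\cdot,z)$ and $\psi$ are $M$-Lipschitz. Then for every $n\ge n_1$ there is an admissible dataset of $n$ records on which the minimizer $w_D$ of $\sum_ih(\cdot,z_i)$ satisfies $\|\psi(w_D)-\theta^*_D\|\ge\eta$.*

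**Trade-off between minimization and maximization.** With cell counts fixed, $\Gamma$ is a sum over records, and $\gamma\Gamma^2=\max_\mu\{\mu\Gamma-\mu^2/(4\gamma)\}$. One maximizing variable thus decomposes the objective for any surrogate. Theorem 3 shows that, for the sigmoid, replacing this variable takes $\Omega(n)$ minimizing ones.

## 5 CONCLUSION

Pairwise comparisons do not by themselves prevent the use of standard unlearning. What matters is how many moments of the data the penalty uses. The penalty of Oesterling et al. uses few and has a small convex lift, whereas a non-polynomial surrogate needs a number of parameters proportional to the dataset. Our lower bounds concern smooth reductions to decomposable minimization. They do not rule out nonsmooth lifts, minimax methods or special-purpose unlearning algorithms. The exact constant in Theorem 3 remains open.

## A APPENDIX

Put $\rho=\sqrt{2/\lambda}$. Since $\mathcal L(0,D)=\log2<1$ and $\mathcal L\ge\frac\lambda2\|\theta\|^2$, all minimizers of $\mathcal L$ have norm below $\rho$. A function that equals $\mathcal L$ for $\|\theta\|\le\rho$ and is at least $\frac\lambda2\|\theta\|^2$ elsewhere therefore has the same minimizers.

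We also use the following *persistence* property. Suppose that a smoothly parametrized objective has a unique, nondegenerate minimizer at one parameter value, and that its minimizers at nearby values stay bounded. By compactness they converge to that minimizer. Hence they lie on the locally unique branch of critical points given by the implicit function theorem.

### A.1 Proofs of Theorems 1 and 2

Both constructions use the following form of the Lasry–Lions identity.

**Lemma 1 (Envelope).** *Let $f(\theta,v)$ be smooth with $\|\nabla^2f\|\le K/2$, and define $f^K$ as in (1). Then $f^K$ is smooth and*

$$f(\theta,v)=\min_u\Big\{f^K(\theta,u)+\frac K2\|u-v\|^2\Big\}.\tag{3}$$

*For fixed $v$, the Hessian of the expression in braces has quadratic form*

$$\dot\theta^\top f_{\theta\theta}\dot\theta+(f_{v\theta}\dot\theta+K\dot u)^\top(KI-f_{vv})^{-1}(f_{v\theta}\dot\theta+K\dot u),\tag{4}$$

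*where the derivatives of $f$ are evaluated at the maximizer in (1).*

*Proof.* The maximand in (1) is strongly concave. Its maximizer solves $\nabla_vf=K(v-u)$ and is therefore smooth in $(\theta,u)$. Differentiating this equation gives (4). By the definition of $f^K$, the expression in braces is at least $f(\theta,v)$. Equality holds at $u=v-\nabla_vf(\theta,v)/K$. ∎

By (4), the minimization in (3) is strongly convex in $u$. Suppose that we add a smooth function of $\theta$ and let $v$ depend smoothly on $\theta$. If the objective obtained by minimizing out $u$ has a unique, nondegenerate minimizer, then so does the joint objective. Indeed, the $u$-block of the joint Hessian is positive definite, and its Schur complement is the reduced Hessian. In both constructions below, the formula for the optimal $u$ shows that the minimizers are bounded.

#### A.1.1 Proof of Theorem 2

*A variable per moment.* We may assume $r<\infty$. Let $\pi_{sy}$ be the fraction of records in cell $(s,y)$, and let $\pi_s=\pi_{s0}+\pi_{s1}$. Expanding the double sum shows that $\Gamma$ is the dataset average of

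$$g(\theta,\pi,z)=c_{sy}(\pi)\,\phi(\langle\theta,x\rangle),\qquad c_{ay}=\frac{\pi_{by}}{\pi_a\pi_b},\quad c_{by}=-\frac{\pi_{ay}}{\pi_a\pi_b}.\tag{5}$$

Let $v(z)\in\mathbb R^{4r+3}$ list three of the cell indicators and all products of an active monomial with a cell indicator. We have $\phi(\langle\theta,x\rangle)=\sum_\alpha\phi^{(|\alpha|)}(0)\theta^\alpha x^\alpha/\alpha!$. Hence $\Gamma$ is a function $\Gamma(\theta,v_D)$ of the average $v_D$, and it is smooth where $0<\pi_a<1$.

Let $b_0=\sup_z\|v(z)\|$, and choose smooth functions as follows.

- $\chi(v)\in[0,1]$ depends only on $\|v\|^2$ and $\pi_a$. It equals $1$ if $\|v\|\le b_0$ and $\pi_a\in[\tau,1-\tau]$. It vanishes unless $\|v\|\le2b_0$ and $\pi_a\in[\tau/2,1-\tau/2]$.
- $\zeta(\theta)\in[0,1]$ is radial, equals $1$ for $\|\theta\|\le2\rho$, and vanishes for $\|\theta\|\ge3\rho$.
- $\omega:\mathbb R\to\mathbb R$ is convex, vanishes up to $\rho^2$, and has slope $1$ from $4\rho^2$ on.

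Let $M_0$ bound the norm of the Hessian of $\gamma\chi\zeta\Gamma^2$, and set

$$f(\theta,v)=\frac\lambda2\|\theta\|^2+\gamma\chi(v)\zeta(\theta)\Gamma(\theta,v)^2+M_0\,\omega(\|\theta\|^2).$$

The second and third derivatives of $f$ are bounded. Take $K=2\sup\|\nabla^2f\|$ and define $h$ by (1).

The average of $\|u-v(z_i)\|^2$ differs from $\|u-v_D\|^2$ by a term independent of $(\theta,u)$. By (3), minimizing the average of $h$ over $u$ leaves the average of $\ell$ plus $f(\theta,v_D)$, up to a constant. This equals $\mathcal L$ for $\|\theta\|\le\rho$ and is at least $\frac\lambda2\|\theta\|^2$ elsewhere. So $h$ is a uniform lift of dimension $d+4r+3$.

*A variable per record.* Number the cells $j(z)\in\{1,2,3,4\}$. Define $v(\theta,D)\in\mathbb R^n$ by

$$v_i=\langle\theta,x_i\rangle+4\rho\,j(z_i)\quad(i\in I),\qquad v_i=0\quad(i\notin I).$$

For $\|\theta\|\le\rho$, this vector lies in one of the disjoint boxes $\prod_i[4\rho j_i-\rho,\,4\rho j_i+\rho]$ with $j_i\in\{0,\dots,4\}$. The box determines $I$ and all cells, and the position within it determines all logits.

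On each box in which both groups are present, the average logistic loss plus $\gamma\Gamma^2$ is thus the restriction of a smooth nonnegative function on $\mathbb R^n$. Using cutoffs with disjoint supports, combine these into one nonnegative $f_0\in C_c^\infty(\mathbb R^n)$. Apply Lemma 1 to $f=\frac\lambda2\|\theta\|^2+f_0(v)$, and put

$$h_0=f^K(\theta,u)+\frac K2\|u\|^2,\qquad h_i=\frac K2v_i^2-Ku_iv_i.$$

Each $h_i$ involves only record $i$, and $Q_D=f^K+\frac K2\|u-v(\theta,D)\|^2$. By (3), this is a lift of dimension $d+n$. ∎

#### A.1.2 Proof of Theorem 1

Use the first construction with $r=d$. Now $\Gamma$ is linear in $\theta$, so $f_{\theta\theta}\succeq\lambda I$ for $\|\theta\|\le2\rho$. Elsewhere the same bound holds because the last term of $f$ contributes $2M_0I$. In particular $K\ge2\lambda$.

Put $e=\dot u+f_{v\theta}\dot\theta/K$. Then $\|\dot u\|^2\le2\|e\|^2+\|\dot\theta\|^2/2$, so (4) is at least

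$$\lambda\|\dot\theta\|^2+\frac{2K}3\|e\|^2\ \ge\ \lambda\|\dot\theta\|^2+\frac{4\lambda}3\|e\|^2\ \ge\ \frac{2\lambda}3\big(\|\dot\theta\|^2+\|\dot u\|^2\big).$$

The form (4) is also at most $3K(\|\dot\theta\|^2+\|\dot u\|^2)$. It is Lipschitz in $(\theta,u)$, since $\nabla^2f$ is Lipschitz and the maximizer in (1) is $3$-Lipschitz. The loss $\ell$ is convex, with second and third derivatives bounded by absolute constants.

Finally, $b_0=\sqrt2$, the cutoffs depend only on squared norms and $\pi_a$, and $\Gamma$ is a combination of four inner products. So none of these bounds depends on $d$. ∎

#### A.1.3 Proof of Corollary 1

The gradients $\nabla h(w_D,z)$ average to zero over $D$, and any two differ in norm by at most $2+3K$. Each therefore has norm at most $2+3K$. With $\lambda'=2\lambda/3$, strong convexity gives

$$\|w_D-w_{D'}\|\le\frac{(2+3K)m}{\lambda'(n-m)}.$$

Update (2) is one Newton step for $Q_{D'}$. If $L$ is the Lipschitz constant of $\nabla^2h$, its error is at most $\frac{L}{2\lambda'}\|w_D-w_{D'}\|^2$. ∎

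### A.2 A Local Lower Bound for Weighted Data

We first prove a bound for data whose weights vary continuously. Section A.3 transfers it to exactly $n$ unweighted records.

For a finitely supported signed weighting $P$ of records, write $P[Y]=\sum_zP(z)Y(z)$. If $P$ has total mass one, cell masses $\pi$ and positive group masses, then (5) extends the objective to

$$\mathcal L(\theta,P)=P[\ell]+\frac\lambda2\|\theta\|^2+\gamma P[g]^2,\qquad \nabla\mathcal L=P[\nabla\ell]+\lambda\theta+2\gamma P[g]\,P[\nabla g].\tag{6}$$

The operators $\nabla$, $\partial_i$ and $\partial^\alpha$, applied to $\ell$ or $g$, act on $\theta$.

Fix $k$. Let $\nu=\max\{k+2,\deg\phi\}$ if $\phi$ is a polynomial, and $\nu=k+2$ otherwise. Put $N=\nu+k$. A finite set $Z$ of records that meets cells $(a,0)$ and $(b,0)$ is *rich at* $(\theta,\pi)$ if $\theta\ne0$, $\pi_{a0},\pi_{b0}>0$, and the following functions are jointly linearly independent on $Z$:

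1. the indicators of the cells that $Z$ meets;
2. the derivatives $\partial^\alpha\ell$ with $1\le|\alpha|\le N$;
3. for polynomial $\phi$, the products of these indicators with the active monomials; otherwise, the derivatives $\partial^\alpha g$ with $|\alpha|\le N$.

Richness is an open condition on $(\theta,\pi)$.

**Lemma 2 (Rich sets exist).** *Let $\theta\neq0$ and $\pi_{a0},\pi_{b0}>0$. Take some cells, including $(a,0)$ and $(b,0)$, and a nonempty open set of features in each. The union of these sets contains a rich set that meets each of them.*

*Proof.* Let $F:\mathbb R\to\mathbb R$ be analytic and not a polynomial. We claim that the functions $\partial^\alpha F(\langle\theta,x\rangle)=F^{(|\alpha|)}(\langle\theta,x\rangle)x^\alpha$ are independent modulo polynomials in $x$.

Suppose that $\sum_jF^{(j)}(\langle\theta,x\rangle)p_j(x)$ is a polynomial, with $p_j$ homogeneous of degree $j$. Substitute $x=\xi e$, where $\langle\theta,e\rangle=1$. The Taylor coefficient of $\xi^m$ is

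$$\frac{F^{(m)}(0)}{m!}\sum_jp_j(e)\,m(m-1)\cdots(m-j+1).$$

It vanishes for all large $m$, while $F^{(m)}(0)\ne0$ infinitely often. The sum is a polynomial in $m$, so it is identically zero and every $p_j(e)=0$. Homogeneity gives $p_j=0$, proving the claim.

By analyticity, a linear relation among the listed functions on the open sets extends to all $x\in\mathbb R^d$ in each cell. If $\phi$ is a polynomial, apply the claim to $F(\xi)=\log(1+e^\xi)$ in cell $(a,0)$. This removes the $\ell$-terms, and the remaining monomials are independent.

Otherwise, the relation says that $Y_1+c_{a0}Y_2$ and $Y_1+c_{b0}Y_2$ are constant. Here $Y_1$ is a combination of derivatives of $\log(1+e^{\langle\theta,x\rangle})$, and $Y_2$ is a combination of derivatives of $\phi(\langle\theta,x\rangle)$. Since $c_{a0}>0>c_{b0}$, both $Y_1$ and $Y_2$ are constant. The claim then makes the relation trivial.

Finally, finitely many independent functions are independent on some finite subset. ∎

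Let $\mathcal T\subset\mathbb R^Z$ consist of the weightings of total mass zero, and $\mathcal T_0\subseteq\mathcal T$ of those with mass zero in each cell.

**Lemma 3 (Local dimension bound).** *Let $U$ be a nonempty open subset of $\mathcal T_0$ or of $\mathcal T$. Let $Q_t(w)=Q_0(w)+\sum_{z\in Z}t_zh(w,z)$, with all terms $C^2$ on an open subset of $\mathbb R^k$. Suppose that a weighting $P_0$ and continuous maps $w(t)$ and $\psi$ satisfy the following for all $t\in U$:*

- *$w(t)$ is a nondegenerate critical point of $Q_t$;*
- *$\theta(t)=\psi(w(t))$ is a nondegenerate critical point of $\mathcal L(\cdot,P_0+t)$;*
- *$Z$ is rich at $\theta(t)$ and the cell masses of $P_0+t$.*

*Then $k\ge d+r-1$, and in particular $r<\infty$. If $U$ is open in $\mathcal T$ and $Z$ meets all four cells, then $k\ge d+4r-4$, and $k\ge d+4r$ when $\phi$ is a monomial.*

*Proof.* By the implicit function theorem, $w(t)$ and $\theta(t)$ are $C^1$. We work in the space $E$ of functions on $Z$ modulo cell indicators, whose dual is $\mathcal T_0$. Let $J(t):\mathbb R^k\to E$ have columns $\partial_{w_j}h(w(t),\cdot)$, and let $V(t)$ be its range. Thus $\dim V\le k$.

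Rank is lower semicontinuous, so we may shrink $U$ until every subfamily of the finite list

$$\text{columns of }J,\qquad\partial^\alpha\ell,\qquad\partial^\alpha g\qquad(|\alpha|\le N)$$

has constant rank in $E$. A linear relation within a subfamily at one point then extends to a relation with $C^1$ coefficients nearby. Also, $g\in V$ holds either everywhere on $U$ or nowhere. A *section* is a locally defined $C^1$ map $Y$ with $Y(t)\in V(t)$.

**Step 1: A symmetry relation.** Let $\partial_q$ denote the derivative with respect to $t$ in direction $q$, and put $Aq=-J\,\partial_qw$. If $Y_1,Y_2$ are sections and $Aq_i=Y_i$ at a point, then at that point

$$\partial_{q_1}Y_2-\partial_{q_2}Y_1\in V.\tag{7}$$

To see this, use the constant rank of $J$ to write $Y_2=J\sigma$, where $\sigma$ is $C^1$ and equals $-\partial_{q_2}w$ at the point. Modulo $V$,

$$\partial_{q_1}Y_2\equiv(\partial_{q_1}J)\sigma=-\nabla_w^2h(w,\cdot)[\partial_{q_1}w,\partial_{q_2}w].$$

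The right side is symmetric in $q_1$ and $q_2$, which gives (7).

On $\mathcal T_0$, implicit differentiation gives $A=J(\nabla^2Q_t)^{-1}J^\top$. Hence $A$ maps $\mathcal T_0$ onto $V$, and $(Aq,Y):=q[Y]$ defines a positive definite inner product on $V$. For $Y\in V$, let $\mathsf D_Y=\partial_q$ for some choice of $q\in\mathcal T_0$ with $Aq=Y$. These derivatives keep $\pi$ fixed.

**Step 2: Functions that $V$ must contain.** With $P=P_0+t$, put

$$\mu=2\gamma P[g],\qquad\beta=2\gamma P[\nabla g],\qquad X_i=\partial_i\ell+\mu\,\partial_ig+\beta_i\,g.$$

Let $q\in\mathcal T_0$ annihilate $V$. Then $w(t)$ is a critical point of $Q_{t+\varepsilon q}$. By local uniqueness, $w$ and hence $\theta$ are unchanged for small $\varepsilon$. The coefficients of $\varepsilon$ and $\varepsilon^2$ in the gradient (6) give

$$q[X_i]=0,\qquad q[g]\,q[\nabla g]=0.$$

Thus $X_i\in V$. Since a vector space is not a union of two proper subspaces, we also obtain

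$$g\in V\qquad\text{or}\qquad\partial_1g,\dots,\partial_dg\in V.\tag{8}$$

For a monomial $\phi$ we have $\langle\theta,\nabla g\rangle=(\deg\phi)\,g$, so $g\in V$ in either case.

By richness the $X_i$ are independent, so their Gram matrix $W$ is positive definite. Let $H=\nabla^2\mathcal L\succ0$. Differentiating $\nabla\mathcal L=0$ and the definition of $\mu$ gives

$$\mathsf D_{X_i}\theta=-H^{-1}We_i,\qquad\partial_q\mu=2\gamma\,q[g]+\langle\beta,\partial_q\theta\rangle\quad(q\in\mathcal T_0).\tag{9}$$

In particular, the vectors $\mathsf D_{X_i}\theta$ span $\mathbb R^d$.

**Step 3: Second derivatives of $\ell$ cannot occur.** Define

$$\Lambda_j=\operatorname{span}\{\partial^\alpha\ell:1\le|\alpha|\le j\},\qquad\mathcal G_m=\operatorname{span}\{\partial^\alpha g:|\alpha|\le m\}.$$

By richness, every element of $\Lambda_N+\mathcal G_N$ has well-defined coefficients on the $\partial^\alpha\ell$. Its *order* is the largest $|\alpha|$ with a nonzero such coefficient. We claim that $V\cap(\Lambda_2+\mathcal G_\nu)$ has no element of order two.

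Suppose that $Y\in V\cap(\Lambda_j+\mathcal G_m)$ has order $j$, where $2\le j,m<N$. Extend $Y$ to a section with $C^1$ coefficients on the same derivatives. Choose a constant linear combination $X$ of the $X_i$ with $\mathsf D_X\theta=e_1$ at the point.

Then $\mathsf D_XY\in\Lambda_{j+1}+\mathcal G_{m+1}$ has order $j+1$, because each top term $\partial^\alpha\ell$ produces $\partial^{\alpha+e_1}\ell$. On the other hand, $\mathsf D_YX\in\Lambda_2+\mathcal G_2$. By (7), $V\cap(\Lambda_{j+1}+\mathcal G_{m+1})$ has an element of order $j+1$. Starting from $(j,m)=(2,\nu)$ and repeating $k$ times yields $k+1$ elements of $V$ with distinct orders. This contradicts $\dim V\le k$ and proves the claim.

Now let $Y$ be a section that is a $C^1$ combination of the $\partial^\alpha g$ with $|\alpha|<\nu$. The element $\mathsf D_{X_1}Y-\mathsf D_YX_1$ lies in $V\cap(\Lambda_2+\mathcal G_\nu)$, and its order-two part is $-\langle\mathsf D_Y\theta,\nabla\partial_1\ell\rangle$. By the claim, this part vanishes. Therefore

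$$\mathsf D_Y\theta=0,\qquad\mathsf D_YX_i=(\mathsf D_Y\mu)\,\partial_ig+(\mathsf D_Y\beta_i)\,g.\tag{10}$$

**Step 4: All derivatives of $g$ lie in $V+\mathbb Rg$.** We first show that every $\partial_ig\in V$. By (8), we may assume $g\in V$. Taking $Y=g$ in (10) and using (9) gives $\mathsf D_g\mu=2\gamma(g,g)\ge0$. Relation (7), applied to $X_i$ and $g$, now yields

$$\sum_l\big(H^{-1}W+2\gamma(g,g)I\big)_{li}\,\partial_lg\in V\qquad(i=1,\dots,d).$$

A product of two positive definite matrices has positive eigenvalues. The displayed matrix is therefore invertible, and every $\partial_lg\in V$. This is where the sign of $\gamma$ matters.

Next, suppose that $\partial^\alpha g\in V+\mathbb Rg$ throughout $U$, with $1\le|\alpha|<\nu$. Then $Y=\partial^\alpha g-\kappa g$ is a section for some $C^1$ scalar function $\kappa(t)$. If $g\in V$, take $\kappa=0$. Otherwise $\kappa$ is unique, and it is $C^1$ because the orthogonal projection onto $V$ is.

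By (10), $\mathsf D_YX_i\in V+\mathbb Rg$. By (7), the same holds for

$$\mathsf D_{X_i}Y=\langle\mathsf D_{X_i}\theta,\nabla\partial^\alpha g\rangle-(\mathsf D_{X_i}\kappa)\,g-\kappa\langle\mathsf D_{X_i}\theta,\nabla g\rangle.$$

The last two terms lie in $V+\mathbb Rg$, and the vectors $\mathsf D_{X_i}\theta$ span $\mathbb R^d$. So every $\partial_l\partial^\alpha g$ lies in $V+\mathbb Rg$. By induction, $\mathcal G_\nu\subseteq V+\mathbb Rg$.

If $\phi$ is not a polynomial, richness gives $\dim\mathcal G_\nu\ge k+3$, a contradiction. So $\phi$ is a polynomial. Let $\mathcal P$ be the span of the active monomials. For $c\in\mathbb R^4$ and $p\in\mathcal P$, write $c\otimes p$ for the function $z\mapsto c_{sy}p(x)$.

The derivatives of a polynomial map at any one point, including order zero, span the same space as its values. Applied to $\theta\mapsto\phi(\langle\theta,\cdot\rangle)$, this shows that $\mathcal G_\nu=c(\pi)\otimes\mathcal P$, which has dimension $r$. The $X_i$ are independent modulo this space. Hence $k+1\ge d+r$.

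**Step 5: Varying the cell masses.** Suppose that $U$ is open in $\mathcal T$ and $Z$ meets all four cells. Put $V'=V$ if $g\in V$, and $V'=V+\mathbb R^4\otimes\phi(\langle\theta,\cdot\rangle)$ otherwise. For $p\in\mathcal P$, form a section $Y=c(\pi)\otimes p-\kappa g$ as in Step 4.

Every $\dot\pi\in\mathbb R^4$ with zero sum is the vector of cell masses of some $q\in\mathcal T$. Since $A\mathcal T_0=V$, we may also arrange that $Aq=0$. Relation (7), with one section equal to zero, gives

$$\partial_qY=(\partial_qc)\otimes p-\partial_q(\kappa g)\in V.$$

The last term lies in $V'$, so $(\partial_qc)\otimes p\in V'$.

By (5), $c(\pi)$ is a signed permutation of $\pi$ divided by $\pi_a\pi_b$. So $c(\pi)$ and the vectors $\partial_qc$ together span $\mathbb R^4$. It follows that $V'$ contains $\mathbb R^4\otimes\mathcal P$ as well as the $X_i$. Richness gives $\dim V'\ge d+4r$. We always have $\dim V'\le k+4$, and $\dim V'\le k$ when $\phi$ is a monomial. ∎

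### A.3 Proof of Theorem 3

We show that if $k$ is small, moving some records can imitate any small reweighting of suitable test records. Lemma 3 then applies.

Let $n=|D_0|$. Keep the cells fixed, and identify datasets near $D_0$ with points of an open set $\Omega\subset\mathbb R^{nd}$. By persistence, after shrinking $\Omega$, these datasets are admissible, $\theta^*_D\ne0$, and $D\mapsto w_D$ is $C^2$.

**Removing unused parameters.** Pass to a nonempty open subset of $\Omega$ on which $D\mapsto w_D$ has constant rank $k'\le k$. By the constant rank theorem, its image is locally a $C^2$ submanifold of dimension $k'$. Compose the losses and $\psi$ with a $C^2$ parametrization of this submanifold. The losses remain $C^2$ in $(w,x)$. The minimizers remain nondegenerate, since the gradient vanishes there.

It suffices to prove the bound for $k'$. We may therefore assume that $D\mapsto w_D$ is a submersion into $\mathbb R^k$. Suppose that $n_0>2k+2d+1$. We must show that $k\ge d+r-1$.

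**Finding two free records.** Shrinking $\Omega$, choose $k$ feature coordinates in which the Jacobian of $w_D$ is invertible. They belong to a set $I_1$ of at most $k$ records. The map $D\mapsto(w_D,(x_i)_{i\notin I_1})$ is then a submersion, so its image $O$ is open.

For $z=(x,y_i,s_i)$, define

$$\Phi_i(w,x)=\Big(\nabla_wh_i(w,z),\ \nabla\ell(\psi(w),z),\ g(\psi(w),\pi,z),\ \nabla g(\psi(w),\pi,z)\Big)\in\mathbb R^{k+2d+1}.$$

The matrix $[\partial_x\Phi_i(w,x_i)]_{i\notin I_1}$ is continuous on $O$. Choose a point of $O$ where its rank is largest, and a dataset $D_1\in\Omega$ that maps to this point. Choose a basis of the column space there from among the columns. These columns belong to a set $I_2$ of at most $k+2d+1$ records. They form a matrix $B(w,x_{I_2})$ that depends on no other record.

On a product of small balls around the chosen point, the columns of $B$ remain independent. By maximality of the rank, they span the whole column space there.

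Since $n_0>|I_1|+|I_2|$, there are records $i_a,i_b\notin I_1\cup I_2$ in cells $(a,0)$ and $(b,0)$. Let $i$ be either of them, and let $x,x'$ lie in its ball. Integrating $\partial_x\Phi_i$ along the segment from $x'$ to $x$ gives

$$\Phi_i(w,x)-\Phi_i(w,x')\in\operatorname{range}B(w,x_{I_2})\tag{11}$$

for *every* $w$ and $x_{I_2}$ in their balls.

**Imitating a reweighting.** By Lemma 2, choose a set $Z$ within the balls of $i_a$ and $i_b$ that is rich at $(\theta^*_{D_1},\pi)$. For $z\in Z$, let $x(z)$ be its feature vector, and let $i(z)\in\{i_a,i_b\}$ be the index in the same cell. Let $P_0$ be the empirical distribution of $D_1$. For small $t\in\mathcal T_0$, put

$$Q_t(w)=Q_{D_1}(w)+n\sum_{z\in Z}t_z\,h_{i(z)}(w,z).$$

Let $w(t)$ be its nondegenerate critical point near $w_{D_1}$.

Fix such a $t$, write $w=w(t)$, and let

$$\Delta=n\sum_{z\in Z}t_z\,\Phi_{i(z)}(w,x(z)).$$

Since $t$ sums to zero in each cell, $\Delta$ is a combination of the differences in (11). So it lies in the range of $B(w,x_{I_2})$ for all nearby $x_{I_2}$.

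Starting from $D_1$ and holding $w$ fixed, move the feature coordinates that index the columns of $B$ with velocity $(B^\top B)^{-1}B^\top\Delta$. This vector field is continuous and of size $O(\|t\|)$. For small $t$, Peano's theorem gives a solution for unit time that stays in the balls. Along it, $\sum_i\Phi_i(w,x_i)$ has derivative $\Delta$. The endpoint is a dataset $D_t\in\Omega$ of exactly $n$ records, within $O(\|t\|)$ of $D_1$, such that

$$\sum_i\Phi_i(w,x_i(D_t))=\sum_i\Phi_i(w,x_i(D_1))+\Delta.\tag{12}$$

The first $k$ coordinates of (12) give $\nabla Q_{D_t}(w)=\nabla Q_t(w)=0$. By local uniqueness, $w=w_{D_t}$, and so $\psi(w)=\theta^*_{D_t}$. The other coordinates, together with (6), give

$$\nabla\mathcal L(\psi(w),P_0+t)=\nabla\mathcal L(\psi(w),D_t)=0.$$

For small $t$, this critical point is nondegenerate and $Z$ remains rich, by continuity. Lemma 3 now gives $k\ge d+r-1$, which proves the first assertion.

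**The worst case.** Take $n$ records with $x=e_1/2$ and $y=0$, split between the groups as evenly as possible. Then $\Gamma\equiv0$, the objective is strongly convex, and its gradient at $0$ is nonzero. The first assertion applies with $n_0=\lfloor n/2\rfloor$ and gives

$$k_n\ge\min\{d+r-1,\ n/4-d-1\}.$$

For $n\ge8d+8$ this is at least $\frac18\min\{n,r\}$. The upper bound follows from Theorem 2, since $1\le d\le\min\{n,r\}$. ∎

### A.4 Proof of Theorem 4

Let $P_0$ be uniform on four records: $(x,y)=(e_1/2,0)$ and $(x,y)=(-e_1/2,1)$ in each group. Again $\Gamma\equiv0$, and the minimizer is unique, nondegenerate and nonzero. By Lemma 2, choose a rich set $Z$ that meets all four cells, and add the support of $P_0$ to it.

Let $U$ consist of the sufficiently small $t\in\mathcal T$ for which $P_0+t$ is strictly positive on $Z$. This set is nonempty and open. By persistence, each rational $t\in U$ gives the empirical distribution of an admissible dataset.

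Given a uniform lift, put $Q_t(w)=(P_0+t)[h(w,\cdot)]$. Let $w(t)$ and $\theta(t)$ be the branches of critical points of $Q_t$ and $\mathcal L(\cdot,P_0+t)$ through the minimizers at $t=0$, shrinking $U$ if necessary. Persistence gives $\psi(w(t))=\theta(t)$ for rational $t\in U$, and continuity extends this to all of $U$. Lemma 3 gives the lower bounds, and Theorem 1 gives the upper bound $5d+3$. ∎

### A.5 Proof of Corollary 2

Suppose that the statement fails. Then there are pairs $(h^{(j)},\psi^{(j)})$ obeying the stated bounds, and sizes $n_j\to\infty$, such that the error is below $1/j$ on every admissible dataset of $n_j$ records.

Take $P_0$, $Z$ and $U$ as in the first two paragraphs of Section A.4. They do not depend on the loss. Normalize so that $h^{(j)}(0,z)=0$. All minimizers have norm at most $M^2$, and $\|\theta_D^*\|<\rho$, so the sequence $\psi^{(j)}(0)$ is bounded.

By the Arzelà–Ascoli theorem, along a subsequence the finitely many functions $h^{(j)}(\cdot,z)$, $z\in Z$, converge locally in $C^2$, and $\psi^{(j)}$ converges locally uniformly. The limiting losses are strongly convex.

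For each $t\in U$, the distribution $P_0+t$ is a limit of empirical distributions of admissible datasets on $Z$ of sizes $n_j$. By strong convexity, the corresponding minimizers converge to the minimizer $w(t)$ of the limiting loss. The limiting map $\psi$ therefore sends $w(t)$ to the minimizer of $\mathcal L(\cdot,P_0+t)$ for every $t\in U$. Lemma 3 gives $k\ge d+4r-4$, a contradiction. ∎
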